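\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed Newton Methods for Generalized Nash Equilibrium Problems on Networks: Input-to-State Stability Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an agent-distributed Newton method for Nash equilibrium (NE) and generalized NE (GNE) problems that is input-to-state stable (ISS) agent by agent. The error of an agent is bounded by the squared previous errors and the disturbances of the others, discounted exponentially in graph distance, plus a term that decays geometrically with the number of communication rounds. On networks of subexponential growth, neither the gains nor the admissible sizes of errors and disturbances depend on the number of agents. The only regularity assumption is a local Euclidean error bound, so the game may be nonmonotone and its equilibria may be degenerate and nonisolated. The error bound and the growth condition are both shown to be necessary, and the number of rounds is of optimal order. At isolated equilibria, agentwise estimates also follow for the perturbed Josephy-Newton and semismooth Newton methods, which strengthens the ISS theorems of Liu and Kolmanovsky. For constrained game-theoretic model predictive control (CG-MPC), we obtain a tracking bound whose constants do not involve the horizon.
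\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium (GNE) problem, each agent $i\in\{1,\dots,N\}$ solves
\begin{equation}\label{eq:game}
\min_{a_i}\ J_i(a_i,a_{-i})\quad\text{s.t.}\quad g_i(a_i,a_{-i})\le0,
\end{equation}
with $a_i\in\mathbb{R}^{n_i}$ and $g_i$ valued in $\mathbb{R}^{m_i}$. If the constraint is replaced by $a_i\in\mathcal{A}_i$ for a fixed closed convex set, one has a Nash equilibrium (NE) problem. In both cases the first-order conditions read
\begin{equation}\label{eq:GE}
f(z)+\mathcal{N}_{\Omega}(z)\ni0,
\end{equation}
where $\mathcal{N}_\Omega$ is the normal cone to a product $\Omega=\prod_i\Omega_i$ of closed convex sets \cite{FP}.

A solver for \eqref{eq:GE} that runs inside a feedback loop must tolerate inexact data, and input-to-state stability (ISS) is the property that expresses this \cite{LNK}. Cunis and Kolmanovsky \cite{CK} proved ISS of the Josephy-Newton method under strong regularity. Liu and Kolmanovsky \cite{LK} obtained the estimate
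\begin{equation}\label{eq:old}
\|z^{k+1}-z^*\|\le L_z\|z^k-z^*\|^2+L_v\|v^k\|,
\end{equation}
with $v^k$ the disturbance, for the Josephy-Newton method at a stable NE and for the semismooth Newton method at a quasi-regular GNE \cite[Corollary 1, Theorem 8]{LK}.

Three limitations remain. First, \eqref{eq:old} deteriorates as the game grows. A disturbance of size $\epsilon$ at every agent has norm $\epsilon\sqrt N$, so the estimate applies only if $\epsilon=O(N^{-1/2})$, and it then allows an error of order $\epsilon\sqrt N$ at a single agent. Second, \eqref{eq:old} concerns a centralized step. The distributed schemes of \cite{LK} reach an equilibrium under monotonicity or a potential structure, and no estimate like \eqref{eq:old} is given for their outer loop. Third, $z^*$ must be isolated, and quasi-regularity fails whenever two agents share an active constraint \cite{FFP}.

These issues have been studied separately. Centralized methods converge quadratically to nonisolated solutions under error bound conditions \cite{Fischer,FFH,FHIS}, and a recent sequential complementarity method for GNE problems \cite{DDZ} does so at isolated solutions under the conditions of Bonnans \cite{Bonnans}. ISS of distributed first-order dynamics for strongly monotone quadratic games is studied in \cite{Yin}. Exponential decay away from a perturbation is classical for inverses of sparse matrices \cite{DMS}, and is related to Wiener's lemma on graphs \cite{ShinSun}. Shin, Anitescu and Zavala \cite{SAZ} proved such decay for nonlinear programs under the strong second-order condition and linear independence of the active constraints. Overlapping decomposition methods for optimization exploit it \cite{Ni,ESS}, and decay estimates for stochastic network games appear in \cite{NT,CR}.

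We remove the three limitations together. Our main result, Theorem~\ref{thm:main}, is the estimate
\begin{equation}\label{eq:main}
|e_i^{k+1}|\le C\max_j\ee^{-\alpha d(i,j)}\big(q^{S_k}|e_j^k|+|e_j^k|^2+|v_j^k|\big)
\end{equation}
for a method in which agents communicate only with their neighbors. Here $e^k$ is the deviation from a solution, $d$ is the graph distance, $q<1$, and $S_k$ counts the communication sweeps in iteration $k$. The constants and the region of validity are independent of $N$, which gives a scalable form of ISS in the spirit of \cite{BK}. The only regularity assumption is an error bound implied by either hypothesis of \cite{LK}. To our knowledge, \eqref{eq:main} is new even without disturbances.

The main obstacle is that the equilibria may form a nonconvex, nonsmooth set. There is then no inverse Jacobian whose decay could be used, and neighboring agents may aim at incompatible equilibria. Theorem~\ref{thm:EB} selects one equilibrium that is close to a given point at all agents at once. Its proof borrows the hole-filling idea of elliptic regularity \cite{Widman} and the ball-growing argument of distributed computing \cite{Awerbuch}. The method itself combines multiplicative Schwarz sweeps \cite{Xu} with a regularized Gauss-Newton model, as in \cite{Nesterov}.

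\textit{Notation.} Vectors consist of one block per agent. We write $|u_i|$ for the Euclidean norm of a block, $\|u\|$ for that of the whole vector, and $\|u\|_\infty=\max_i|u_i|$. The corresponding distances to a set are $\dist$ and $\dist_\infty$. The vector $u\one_B$ agrees with $u$ on the set of agents $B$ and vanishes elsewhere, and $\|u\|_B=\|u\one_B\|$. The projection onto $\Omega$ is $\Pi_\Omega$.

\section{NE and GNE Problems on Networks}
For an NE problem, take $z_i=a_i$, $\Omega_i=\mathcal{A}_i$ and $f_i=\nabla_{a_i}J_i$. For a GNE problem, take $z_i=(a_i,\lambda_i)$, $\Omega_i=\mathbb{R}^{n_i}\times\mathbb{R}_+^{m_i}$ and $f_i=(\nabla_{a_i}\mathcal{L}_i,-g_i)$, where $\mathcal{L}_i=J_i+\lambda_i^Tg_i$. Solutions of \eqref{eq:GE} give equilibria when each agent's own problem is convex. They are the zeros of
\[
\Phi(z)=z-\Pi_\Omega(z-f(z)).
\]
For a GNE problem, $\Phi_i=(\nabla_{a_i}\mathcal{L}_i,\min\{\lambda_i,-g_i\})$, which is the map used in \cite{LK}.

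The agents are the nodes of a finite connected graph with distance $d$ and balls $B(i,r)=\{j:d(i,j)\le r\}$. Let $Z$ be a nonempty closed set of solutions of \eqref{eq:GE}, and let $\delta>0$. We use three assumptions.

A1. (Network): Each $f_i$ depends only on the blocks in $B(i,1)$. Each ball $B(i,r)$ has at most $V(r)$ nodes, where $V$ is nondecreasing and $r^{-1}\log V(r)\to0$.

A2. (Smoothness): On each box $\{z:\|z-p\|_\infty\le\delta\}$ with $p\in Z$, the map $f$ is continuously differentiable, $\|\nabla f\|\le L$, and each $\nabla f_i$ is $M$-Lipschitz.

A3. (Error bound): For some $\kappa\ge1$, $\dist(z,Z)\le\kappa\|\Phi(z)\|$ whenever $\dist(z,Z)\le\delta$.

A constant is called \emph{uniform} if it depends only on $V,L,M,\kappa,\delta$. On each box, $\Phi$ is Lipschitz with constant $\ell=L+2$. Paths, rings and grids of fixed dimension satisfy A1 with a polynomial $V$. For a single game A1 is no restriction, since one may use the complete graph and $V\equiv N$.

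\begin{remark}
Each hypothesis of \cite{LK} implies A3 with $Z=\{z^*\}$. Suppose $z^*$ is a stable NE with constant $c$ \cite[Definition 3]{LK}. The point $y=z-\Phi(z)$ is an NE of the game with costs $J_i-p_i^Ta_i$, where $p=\Phi(z)+f(y)-f(z)$. Hence $\|z-z^*\|\le(1+c+cL)\|\Phi(z)\|$ near $z^*$. If $z^*$ is a quasi-regular GNE, then near $z^*$ the value $\Phi(z)$ is that of one of finitely many smooth maps, each vanishing at $z^*$ with a nonsingular Jacobian. This again gives A3.
\end{remark}

\subsection{Stability of the equilibrium set}
For $\gamma>0$, define
\[
[u]^\gamma_i=\max_j\ee^{-\gamma d(i,j)}|u_j|,\qquad W(\gamma)=\sum_{r\ge0}V(r)\ee^{-\gamma r}.
\]
By A1, $\sum_j\ee^{-\gamma d(i,j)}\le W(\gamma)<\infty$. A nonnegative vector $b$ is \emph{$\gamma$-slow} if $b_j\le\ee^{\gamma d(i,j)}b_i$ for all $i,j$. The vector $[u]^\gamma$ is the smallest $\gamma$-slow vector with $|u_i|\le b_i$ for all $i$.

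The next theorem turns A3 into a bound for each agent. All proofs are given in the Appendix.

\begin{thm}\label{thm:EB}
Let A1--A3 hold and put $\eta=10^{-5}(\kappa\ell)^{-2}$. There are uniform $K\ge1$ and $\delta_1\in(0,\delta]$ such that, for every $z$ with $\dist_\infty(z,Z)\le\delta_1$, some $\bar z\in Z$ satisfies
\begin{equation}\label{eq:EB}
|z_i-\bar z_i|\le K[\Phi(z)]^\eta_i\quad\text{for all }i.
\end{equation}
\end{thm}

\begin{remark}
A3 is assumed only within Euclidean distance $\delta$ of $Z$, whereas \eqref{eq:EB} covers points at Euclidean distance of order $\sqrt N$. One solution $\bar z$ serves all agents.
\end{remark}

\section{Newton Methods for NE and GNE Problems}
\subsection{Perturbed Newton model}
At the iterate $z^k$, agent $i$ forms the model
\begin{align*}
\Psi_i(w)={}&w_i-v_i^r-\Pi_{\Omega_i}\big(w_i-f_i(z^k)-v_i^f\\
&\qquad\qquad-(\nabla f_i(z^k)+v_i^H)(w-z^k)\big).
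\end{align*}
The terms $v_i^f$, $v_i^H$ and $v_i^r$ are errors in the function value, the Jacobian and the residual, and $v_i^H$ acts only on the blocks in $B(i,1)$. They make up the disturbance $v_i^k$, of size $|v_i^k|=|v_i^f|+\|v_i^H\|+|v_i^r|$. When $v^r=0$, the zeros of $\Psi$ are the perturbed Josephy-Newton steps of \cite{LK}.

If $w$ and $z^k$ lie in one box of A2 and $\|w-z^k\|_{B(i,1)}\le1$, Taylor's formula gives
\begin{equation}\label{eq:model}
|\Psi_i(w)-\Phi_i(w)|\le|v_i^k|+M\|w-z^k\|^2_{B(i,1)}.
\end{equation}

\subsection{Distributed Newton method}
Under A3 the model need not have a zero, so the agents reduce its residual instead. Fix an integer $R\ge1$ and $\sigma,\beta\in(0,1)$, and let
\[
Q_i(w)=\sum_{j\in B(i,R+1)}|\Psi_j(w)|.
\]
Iteration $k$ starts from $w=z^k$, performs $S_k$ \emph{sweeps} with $\Psi$ fixed, and returns $z^{k+1}=w$. In a sweep every agent acts once, in any order. Agent $i$ finds a minimizer of
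\begin{equation}\label{eq:local}
\min_s\ Q_i(w+s)+\sigma\sum_j|s_j|\quad\text{s.t.}\quad s=s\one_{B(i,R)},
\end{equation}
which exists by coercivity. It replaces $w$ by $w+s$ if the optimal value is at most $(1-\beta)Q_i(w)$, and otherwise leaves $w$ unchanged.

Agents more than $2R+2$ apart can act simultaneously. With a fixed greedy coloring, a sweep therefore takes $V(2R+2)$ phases, each of $O(R)$ rounds of communication between neighbors. We also allow $S_k=\infty$, meaning the limit of the sweeps, with $q^\infty=0$.

\begin{thm}\label{thm:main}
Let A1--A3 hold. There are uniform parameters $R,\sigma,\beta$ and uniform constants $C\ge1$, $q\in(0,1)$, $\alpha>0$, $\delta_2>0$ with the following property. Let $e^k=z^k-\bar z^k$ with $\bar z^k\in Z$, and suppose that $\|e^k\|_\infty\le\delta_2$ and $\|v^k\|_\infty\le\delta_2$. Then for every $S_k\in\{1,2,\dots,\infty\}$ the iterate $z^{k+1}$ is well defined,
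\[
\|z^{k+1}-z^k\|_\infty\le C(\|e^k\|_\infty+\|v^k\|_\infty),
\]
and there is $\bar z^{k+1}\in Z$ such that $e^{k+1}=z^{k+1}-\bar z^{k+1}$ satisfies \eqref{eq:main} for all $i$.
\end{thm}

\begin{cor}\label{cor:ISS}
Choose an integer $S^*$ with $Cq^{S^*}\le1/4$, and put $\delta_z=\min\{\delta_2,1/(8C)\}$. Suppose that $\|e^0\|_\infty\le\delta_z$, that $\bar v=\sup_k\|v^k\|_\infty\le\delta_z/(2C)$, and that $S_k\ge S^*$. Then for all $i$ and $k$,
\begin{equation}\label{eq:ISS}
|e_i^k|\le2^{-k}[e^0]_i^\alpha+2C\sup_l\,[v^l]_i^\alpha.
\end{equation}
If $S_k\ge2^kS^*$, then also
\begin{equation}\label{eq:quad}
\|e^k\|_\infty\le2^{-2^k}+2C\bar v.
\end{equation}
Without disturbances, $z^k$ converges to a point of $Z$.
\end{cor}

Every agent thus reaches accuracy $\epsilon+2C\bar v$ after $O(\log\log(1/\epsilon))$ derivative evaluations and $O(\log(1/\epsilon))$ rounds, whatever the value of $N$. With $S_k=\infty$, \eqref{eq:main} yields \eqref{eq:old} for the distance to $Z$, in the maximum norm and under A3 alone.

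\begin{remark}
Problem \eqref{eq:local} is nonconvex in general, but it involves at most $V(R)$ blocks. For a GNE problem it splits into finitely many convex problems, one for each choice of branches of the minima. Nearby agents must exchange their models $\Psi_j$, and not only their actions as in a best-response scheme. Our values of $R,\sigma,\beta$ depend on $\kappa$ and are very conservative.
\end{remark}

\subsection{Perturbed Josephy-Newton and semismooth Newton methods}
At an isolated solution, the two iterations of \cite{LK} satisfy an agentwise estimate without any modification. Let $Z=\{z^*\}$ and $e^k=z^k-z^*$. The \emph{index} of $z^*$ is the Brouwer degree of $\Phi$ on small neighborhoods of $z^*$. The estimate in question is
\begin{equation}\label{eq:iso}
|e_i^{k+1}|\le C'\max_j\ee^{-\eta d(i,j)}\big(|e_j^k|^2+|v_j^k|\big).
\end{equation}

\begin{thm}\label{thm:iso}
Let A1 and A2 hold with $Z=\{z^*\}$.

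(a) Under A3, there are uniform $C',\delta_3,\delta_4>0$ such that, if $\|e^k\|_\infty,\|v^k\|_\infty\le\delta_4$, then every zero $z^{k+1}$ of $\Psi$ with $\|e^{k+1}\|_\infty\le\delta_3$ satisfies \eqref{eq:iso}. Such a zero exists if the index is nonzero. The index is one for an NE problem whose game Hessian is strictly semicopositive on the critical cone, as in \cite[Theorem 3]{LK}.

(b) For a GNE problem, suppose that every matrix in the limiting Jacobian $\operatorname{Jac}\Phi(z^*)$ has an inverse of norm at most $\kappa$. Let $\mu>0$ be a lower bound for the nonzero entries of $\lambda^*$ and $-g(a^*)$. There are uniform $C',\delta_5>0$ such that, if $\|e^k\|_\infty\le\delta_5\min\{1,\mu\}$, the step
\[
\Phi(z^k)+H(z^{k+1}-z^k)=v^k,\qquad H\in\operatorname{Jac}\Phi(z^k),
\]
is well defined and satisfies \eqref{eq:iso}.
\end{thm}

Theorem~\ref{thm:main} needs neither the index condition nor the margin $\mu$.

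\subsection{Necessity of the assumptions}
In the next theorem, a \emph{method} is any deterministic rule that computes iterates from $z^0$ and the disturbed data.

\begin{thm}\label{thm:sharp}
(a) Under A1 and A2, if the conclusion of Theorem~\ref{thm:main} holds with some constants, then A3 holds with constants depending only on these and on $V,L,\delta$.

(b) Suppose that a family of finite connected graphs admits no common bound $V$ as in A1. Then there is $\vartheta<1$ with the following property. For every $\Gamma$, there are two unconstrained quadratic games on a graph of the family, with $(1-\vartheta)$-strongly monotone and $2$-Lipschitz $f$ and with equilibria arbitrarily close to $0$, such that any method started at $0$ has
\[
\limsup_k\|e^k\|_\infty\ge\Gamma\sup_k\|v^k\|_\infty>0
\]
in one of them, under an arbitrarily small constant disturbance.

(c) For every $t$, there are two such games on a path, with $\vartheta=1/2$, for which the following holds. If agent $i$ initially knows only $f_i$, then any undisturbed method started at $0$ has error at least $2^{-t-1}\|e^0\|_\infty$ after $t$ rounds in one of them.

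(d) For $L=3$ and any $\kappa>1$, Theorem~\ref{thm:EB} fails if $\eta$ is replaced by a number larger than $2/(\kappa-1)^2$, even for box-constrained quadratic games on paths.
\end{thm}

By (b), subexponential growth characterizes the families of networks on which ISS gains independent of $N$ are always attainable. By (c), $O(\log(1/\epsilon))$ rounds is optimal. Part (d) shows that constraints slow the spatial decay, since for nonsingular banded matrices the rate is of order $\kappa^{-1}$ \cite{DMS}.

\section{Application to CG-MPC}
\subsection{CG-MPC problem}
In constrained game-theoretic model predictive control (CG-MPC), the agents play a game over a horizon $T$ from the measured state $x$. We keep the predicted states as variables and give the dynamics free multipliers. The first-order conditions are then \eqref{eq:GE} with $f=f(z,x)$.

Suppose that each agent has its own dynamics, and that stage costs and constraints couple only neighbors. Taking the pairs (agent, stage) as nodes gives A1 with $(2r+1)V(r)$ in place of $V(r)$. For a fixed group of agents with arbitrary coupling, one can instead take the stages as nodes, and $V(r)=2r+1$. Neither bound involves $T$.

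A4. (Parameter dependence): For each $x$ in a convex set $\mathcal{X}$, the map $f(\cdot,x)$ and a set $Z(x)$ satisfy A1--A3 with the same constants. For each $z$, the function $\dist_\infty(z,Z(\cdot))$ is continuous on $\mathcal X$. For $z\in Z(x)$ and $x'\in\mathcal X$, $\|f(z,x)-f(z,x')\|_\infty\le L\|x-x'\|_\infty$.

\subsection{Time-distributed CG-MPC solver}
As in \cite{LNK,LK}, the solver is warm-started. It obtains $z(t+1)$ from $z(t)$ by one distributed Newton iteration for $f(\cdot,x(t+1))$, with $S$ sweeps and disturbance $v(t)$. Let $x(t)\in\mathcal{X}$, and put
\begin{align*}
\varepsilon(t)&=\dist_\infty(z(t),Z(x(t))),\\
\Delta(t)&=\|x(t+1)-x(t)\|_\infty.
\end{align*}

\begin{thm}\label{thm:track}
Let A4 hold, $S\ge S^*$ and $\varepsilon(0)\le\delta_z/2$. There are uniform $C_x,\delta_x>0$ such that, if $\Delta(t),\|v(t)\|_\infty\le\delta_x$ for all $t$, then
\[
\varepsilon(t+1)\le\tfrac12\varepsilon(t)+C_x\big(q^S\Delta(t)+\Delta(t)^2+\|v(t)\|_\infty\big).
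\]
\end{thm}

Unlike \cite[Theorem 9]{LK}, this requires no isolated Lipschitz solution trajectory. Changes of the active set are allowed, and $N$ and $T$ enter only through the constants in A4.

\subsection{Examples}
\textbf{Example 1:} On a ring with $N\ge4$ even, let $J_i=a_i^2/2+3a_ia_{i+1}$ without constraints. Then $\|f(a)\|\ge2\|a\|$, so A1--A3 hold with $Z=\{0\}$, $L=4$ and $\kappa=1$. The game is not monotone. Simultaneous proximal responses with any weight $\tau\ge0$ multiply the alternating vector by $(\tau+3)/(\tau+1)$, and so they diverge. Theorem~\ref{thm:main} applies with the same constants for all $N$.

\textbf{Example 2:} On a graph as in A1, let the agents be matched in neighboring pairs $\{i,i'\}$, each sharing the constraint $a_i+a_{i'}\le0$. Let $J_i=a_i^2/2-a_i\psi_i(a)$, where $\psi_i\ge1$ depends only on the other agents in $B(i,1)$. Assume that $\psi$ is $\frac12$-Lipschitz and each $\nabla\psi_i$ is $M$-Lipschitz. For weights $t_i\ge0$ with $t_i+t_{i'}=1$, the map
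\[
U_t(a)_i=\psi_i(a)-t_i(\psi_i(a)+\psi_{i'}(a))
\]
is a contraction with factor $1/\sqrt2$. Its fixed point is a GNE with $\lambda_i=t_i(\psi_i+\psi_{i'})$. This gives an $N/2$-parameter family of equilibria, none of them quasi-regular.

To verify A3 for the set of all solutions, let $\|\Phi(z)\|\le1/4$ and $\varrho=\|\Phi(z)\|_{\{i,i'\}}$. Then $\lambda_i,\lambda_{i'}\ge-\varrho$ and $a_i+a_{i'}\le\varrho$. Stationarity gives $\lambda_i+\lambda_{i'}\ge2-3\varrho$, so one multiplier exceeds $\varrho$ and hence $|a_i+a_{i'}|\le\varrho$. Take $t_i,t_{i'}$ proportional to the positive parts of $\lambda_i,\lambda_{i'}$. Then $\lambda_i=t_i(\psi_i+\psi_{i'})+O(\varrho)$ and $a_i=U_t(a)_i+O(\varrho)$, with absolute constants. Summing squares over the pairs and using the contraction property gives A3 with $\kappa,\delta$ independent of $N$.

\section{Conclusion}
On networks of subexponential growth, a local error bound is enough for a distributed Newton method to be ISS at each agent, with a quadratic rate and with constants independent of the size of the game. Neither condition can be dropped. The results are local, and they bound the distance to the equilibrium set without selecting a particular equilibrium. Practical parameter choices and convex local subproblems are left for future work.

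\section*{Appendix}
\subsection{Proof of Theorem \ref{thm:EB}}
We use only A3, the growth bound, and the facts that $\Phi_j$ depends on the blocks in $B(j,1)$ and that $\Phi$ vanishes on $Z$ and is $\ell$-Lipschitz on the boxes. Put $P=\lceil4\kappa^2\ell^2\rceil$. The choice of $\eta$ gives
\begin{equation}\label{eq:eta}
\ee^{20P\eta}\le\tfrac43,\qquad\kappa\ell\sqrt{\ee^{8\eta}-1}\le\tfrac1{80}.
\end{equation}
When the center $i$ is fixed, we write $B_r=B(i,r)$. We first show that a localized residual can be removed by a decaying correction.

\begin{lemma}\label{lem:repair}
Let $\dist(y,Z)\le\delta$, and let $\Phi(y)$ vanish outside $B_r$. Then $y+\sum_{t\ge0}h^t\in Z$ for some vectors $h^t$ supported in $B_{r+2P(t+1)}$ with $\|h^t\|\le2^{-t}\kappa\|\Phi(y)\|$.
\end{lemma}
\begin{proof}
Let $p\in Z$ be nearest to $y$ and $h=p-y$, so that $\|h\|\le\min\{\delta,\kappa\|\Phi(y)\|\}$. The $P$ annuli $A=B_{s+2}\setminus B_s$ with $s=r,r+2,\dots,r+2P-2$ are disjoint. Choose one with $\|h\|_A\le\|h\|/\sqrt P$, and put $h^0=h\one_{B_s}$ and $y^1=y+h^0$.

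For $j\notin B_{s+1}$ we have $\Phi_j(y^1)=\Phi_j(y)=0$. For $j\in B_{s+1}$ we have $\Phi_j(y^1)=\Phi_j(p-h\one_A)$. Hence $\Phi(y^1)$ vanishes outside $B_{r+2P}$, and
\[
\|\Phi(y^1)\|\le\ell\|h\|_A\le\tfrac12\|\Phi(y)\|.
\]
Also $\|y^1-p\|\le\delta$, so the construction can be repeated from $y^1$. The resulting points $y^t$ converge, and $\dist(y^t,Z)\le2^{-t}\kappa\|\Phi(y)\|$. Their limit lies in the closed set $Z$.
\end{proof}

\emph{Step 1: Choice of $\bar z$.} Choose an integer $R_1\ge1$ with $V(r)<\ee^{2\eta r}$ for all $r>R_1$. Set
\begin{gather*}
\zeta=\min\{\eta,1/(4R_1)\},\qquad D=\delta/\sqrt{V(R_1+2)},\\
\delta_1=D/\sqrt{W(2\zeta)},\qquad K=80\kappa\,\ee^{\eta(R_1+1)}\sqrt{V(R_1+1)}.
\end{gather*}
For each node $o$, define
\[
E_o(p)=\sum_j\ee^{-2\zeta d(o,j)}|z_j-p_j|^2.
\]
The set of $p\in Z$ with $E_o(p)\le D^2$ for all $o$ is compact. It is nonempty because $\dist_\infty(z,Z)\le\delta_1$. Let $\bar z$ minimize $\sum_oE_o$ over this set, and put $e=z-\bar z$. Then $\|e\|_\infty\le D$.

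Let $b=[\Phi(z)]^\eta$, and suppose that $|e_l|>Kb_l$ for some $l$. We will find $\hat z\in Z$ with $E_o(\hat z)<E_o(\bar z)$ for \emph{every} $o$, which contradicts the choice of $\bar z$.

\emph{Step 2: Choice of a ball.} Let $i$ maximize $\ee^{-\eta d(l,i)}|e_i|$. Then $|e_j|\le\ee^{\eta d(i,j)}|e_i|$ for all $j$, and
\[
|e_i|\ge\ee^{\eta d(l,i)}|e_l|>K\ee^{\eta d(l,i)}b_l\ge Kb_i.
\]
Let the integer $r\ge0$ maximize $\ee^{-2\eta r}\|e\|_{B_r}$, and put $m=\|e\|_{B_r}\ge|e_i|>0$. Comparison with radius $0$ gives
\[
|e_i|\le\ee^{-2\eta r}m\le\ee^{-\eta r}\sqrt{V(r)}\,|e_i|,
\]
so $r\le R_1$. Comparison with larger radii gives
\begin{equation}\label{eq:growth}
\|e\|_{B_{r+k}}\le\ee^{2\eta k}m\qquad(k\ge0).
\end{equation}

\emph{Step 3: Correction.} Let $y=\bar z+e\one_{B_{r+2}}$. Then $\|y-\bar z\|\le\delta$, and $\Phi(y)$ vanishes outside $B_{r+3}$. On $B_{r+1}$ it equals $\Phi(z)$, whose norm there is at most
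\[
\ee^{\eta(R_1+1)}\sqrt{V(R_1+1)}\,b_i\le m/(80\kappa).
\]
Outside $B_{r+1}$ it equals $\Phi(\bar z+e\one_{B_{r+2}\setminus B_r})$. By \eqref{eq:growth} and \eqref{eq:eta}, this vector has norm at most $\ell\sqrt{\ee^{8\eta}-1}\,m\le m/(80\kappa)$. Thus $\kappa\|\Phi(y)\|\le m/40$.

Lemma~\ref{lem:repair} gives $\hat z=y+h\in Z$, where $h=\sum_th^t$, $\|h^t\|\le2^{-t}m/40$, and $h^t$ is supported in $B_{r+k_t}$ with $k_t=5P(t+1)$.

\emph{Step 4: Comparison.} Fix $o$, and let $\omega$ multiply block $j$ by $\omega_j=\ee^{\zeta(d(o,i)-d(o,j))}$. Then $\omega_j^2\ge1/2$ on $B_r$, and $\omega_j^2\le2\ee^{2\eta k_t}$ on $B_{r+k_t}$. With $e'=e-e\one_{B_{r+2}}$ we have $z-\hat z=e'-h$. So $E_o(\hat z)-E_o(\bar z)$ is a positive multiple of
\begin{equation}\label{eq:diff}
-\|\omega e\|^2_{B_{r+2}}-2\langle\omega e',\omega h\rangle+\|\omega h\|^2.
\end{equation}
By \eqref{eq:eta}, $\sum_t2^{-t}\ee^{4\eta k_t}\le\sum_t2^{-t}(4/3)^{t+1}=4$. Together with \eqref{eq:growth}, this gives
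\[
|\langle\omega e',\omega h\rangle|\le\sum_t2\ee^{4\eta k_t}2^{-t}\frac{m^2}{40}\le\frac{m^2}5
\]
and $\|\omega h\|\le\sqrt2\,m/10$. Hence \eqref{eq:diff} is at most $(-\frac12+\frac25+\frac1{50})m^2<0$, as required. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Write $z,\bar z,e,v,S$ for the quantities of iteration $k$, and take $\delta_2\le\min\{1,\delta_1\}$. With $\Lambda=(L+3)V(1)$, all $w,w'$ satisfy
\begin{equation}\label{eq:Lip}
\sum_j|\Psi_j(w)-\Psi_j(w')|\le\Lambda\sum_j|w_j-w_j'|.
\end{equation}
We choose the constants in the following order:
\begin{itemize}
\item $K_1=KW(\eta/2)$ and $\sigma=1/(8K_1)$;
\item $\theta<1$ with $\theta\ge\max\{\frac12,\ee^{-\eta/2}\}$ and $12\Lambda K_1(1-\theta)\le1$;
\item $W_1=\sum_rV(r)\theta^{r/4}$, and $R\ge1$ with $\theta^{R/2}W_1\le1/4$;
\item $\beta=1/(16V(R+2))$;
\item $\gamma>0$ with $\ee^{-\gamma}\ge\theta^{1/4}$, such that $\chi=\ee^{\gamma(R+2)}$ satisfies $\chi\le2$ and $\chi-1/\chi\le\beta/2$;
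\item $\alpha=\gamma/2$.
\end{itemize}
In particular $\gamma\le\eta$. Fix a node $o$, let $\omega_j=\ee^{-\gamma d(o,j)}$, and write $|u|_\omega=\sum_j\omega_j|u_j|$. Let $G_i(w)\ge0$ be $Q_i(w)$ minus the optimal value of \eqref{eq:local}. A move is accepted exactly when $G_i(w)\ge\beta Q_i(w)$. The symbol $\lesssim$ hides uniform constants.

\emph{Step 1: Every accepted move is a descent step.} A move of agent $i$ changes $\Psi_j$ only on $B(i,R+1)$, where $\omega_i/\chi\le\omega_j\le\chi\omega_i$. For an accepted move, therefore,
\begin{align}
&|\Psi(w+s)|_\omega+\sigma|s|_\omega-|\Psi(w)|_\omega\nonumber\\
&\quad\le\omega_i\big(\chi(Q_i(w)-G_i(w))-Q_i(w)/\chi\big)\nonumber\\
&\quad\le-\tfrac12\omega_iG_i(w).\label{eq:descent}
\end{align}
Summing over the moves bounds their total weighted length by $|\Psi(z)|_\omega/\sigma$. Hence the sweeps converge when $S=\infty$. Moreover, every point $w$ visited in the iteration, including the limit, satisfies
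\begin{equation}\label{eq:move}
|w_o-z_o|\le|\Psi(z)|_\omega/\sigma.
\end{equation}

\emph{Step 2: The model error.} Let $b_j=\max_l\ee^{-\gamma d(j,l)/4}(|e_l|+|v_l|)$. This vector is $\gamma/4$-slow, and $b_j\le2\delta_2$. We have
\begin{equation}\label{eq:start}
|\Psi_j(z)|\le\ell\|e\|_{B(j,1)}+|v_j|\lesssim b_j.
\end{equation}
Since $o$ is arbitrary, \eqref{eq:move} gives $|w_j-z_j|\lesssim b_j$ for all $j$. This proves the bound on $\|z^{k+1}-z^k\|_\infty$.

For a small uniform $\delta_2$ we get $\|w-\bar z\|_\infty\le\delta_1$ and $|\Phi_j(w)|\le\ell\|w-\bar z\|_{B(j,1)}\lesssim b_j$. Let $\hat w\in Z$ be the solution that Theorem~\ref{thm:EB} assigns to $w$. Then $|\hat w_j-w_j|\lesssim b_j$. After a further uniform reduction of $\delta_2$, the points $z,w,\hat w$ lie in the box around $\bar z$, and \eqref{eq:model} applies to both $w$ and $\hat w$. So there is one vector $\nu$, with $\nu_j=|v_j|+C_0b_j^2$ and $C_0$ uniform, such that every visited $w$ satisfies
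\begin{equation}\label{eq:nu}
|\Psi_j(w)-\Phi_j(w)|\le\nu_j,\qquad|\Psi_j(\hat w)|\le\nu_j.
\end{equation}

\emph{Step 3: The available decrease.} Fix a visited $w$ and an agent $i$. Put $u_j=|\Psi_j(w)|$, $h=\hat w-w$ and $d_j=d(i,j)$. By \eqref{eq:EB} and \eqref{eq:nu}, $|h_j|\le K\sum_l\ee^{-\eta d(j,l)}(u_l+\nu_l)$. The weights $\theta^{d_j}$ are $\eta/2$-slow, so
\begin{equation}\label{eq:hbound}
\sum_j\theta^{d_j}|h_j|\le K_1\sum_j\theta^{d_j}(u_j+\nu_j).
\end{equation}
For $0\le r<R$, the step $s=h\one_{B(i,r+1)}$ is feasible in \eqref{eq:local}. If $d_j\le r$, then $\Psi_j(w+s)=\Psi_j(\hat w)$. If $d_j>r$, then $\Psi_j(w+s)$ involves only those blocks of $s$ at distance $r$ or $r+1$ from $i$. By \eqref{eq:Lip} and \eqref{eq:nu},
\begin{align*}
G_i(w)\ge{}&\sum_{d_j\le r}(u_j-\nu_j)-\Lambda\sum_{d_j\in\{r,r+1\}}|h_j|\\
&-\sigma\sum_{d_j\le r+1}|h_j|.
\end{align*}
Multiply by $(1-\theta)\theta^r$ and sum over $0\le r<R$. These multipliers sum to less than one. The coefficient of $u_j$ is
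\[
\theta^{d_j}-\theta^{\max\{d_j,R\}}\ge\theta^{d_j}-\theta^{(d_j+R)/2}.
\]
The coefficient of $-\nu_j$ is at most $\theta^{d_j}$. That of $-|h_j|$ is at most $(3\Lambda(1-\theta)+2\sigma)\theta^{d_j}\le\theta^{d_j}/(2K_1)$. Using \eqref{eq:hbound},
\[
G_i(w)\ge\tfrac12u_i-\sum_j\theta^{d_j/2}\big(\theta^{R/2}u_j+\tfrac32\nu_j\big).
\]
Since $\sum_i\omega_i\theta^{d(i,j)/2}\le W_1\omega_j$, it follows that
\begin{equation}\label{eq:gain}
\sum_i\omega_iG_i(w)\ge\tfrac14|\Psi(w)|_\omega-\tfrac32W_1|\nu|_\omega.
\end{equation}

\emph{Step 4: One sweep.} Let a sweep lead from $w$ to $w^+$, and let agent $i$ act at the point $w^{(i)}$. Let $I$ be the set of agents whose moves are accepted, and let $\xi_j$ be the total length of the changes made to block $j$. Put $\Delta=|\Psi(w)|_\omega-|\Psi(w^+)|_\omega$. By \eqref{eq:descent},
\[
\sigma|\xi|_\omega+\tfrac12\sum_{i\in I}\omega_iG_i(w^{(i)})\le\Delta.
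\]
Let $X_i=\sum_{j\in B(i,R+2)}\xi_j$. By \eqref{eq:Lip}, the values of $Q_i$ at $w$ and $w^{(i)}$ differ by at most $\Lambda X_i$, and those of $G_i$ by at most $2\Lambda X_i$. Thus
\begin{align*}
G_i(w)&\le G_i(w^{(i)})+2\Lambda X_i&&(i\in I),\\
G_i(w)&\le\beta Q_i(w)+3\Lambda X_i&&(i\notin I).
\end{align*}
Summing with the weights $\omega_i$ and using $\chi\le2$ gives
\[
\sum_i\omega_iG_i(w)\le C_1\Delta+\tfrac18|\Psi(w)|_\omega,
\]
where $C_1=2+6\Lambda V(R+2)/\sigma$. Combine this with \eqref{eq:gain} and set $q=1-1/(8C_1)$. Then
\[
|\Psi(w^+)|_\omega\le q|\Psi(w)|_\omega+12(1-q)W_1|\nu|_\omega.
\]
After $S$ sweeps, and by continuity also for $S=\infty$,
\begin{equation}\label{eq:sweeps}
|\Psi(z^{k+1})|_\omega\le q^S|\Psi(z)|_\omega+12W_1|\nu|_\omega.
\end{equation}

\emph{Step 5: Conclusion.} Let
\[
\varphi_j=\max_l\ee^{-\alpha d(j,l)}\big(q^S|e_l|+|e_l|^2+|v_l|\big).
\]
This vector is $\gamma/2$-slow, so $|\varphi|_\omega\le W(\gamma/2)\varphi_o$. Since $|v_l|\le1$, we have $b_j^2\le2\varphi_j$ and hence $\nu_j\lesssim\varphi_j$. The first inequality in \eqref{eq:start} gives $q^S|\Psi_j(z)|\lesssim\varphi_j$. Now \eqref{eq:sweeps} and \eqref{eq:nu} yield $|\Phi_o(z^{k+1})|\lesssim\varphi_o$ for every $o$. As $\varphi$ is $\eta$-slow, Theorem~\ref{thm:EB} applied at $z^{k+1}$ gives \eqref{eq:main}. \hfill$\square$

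\subsection{Proof of Corollary \ref{cor:ISS}}
If $\|e^k\|_\infty\le\delta_z$, then \eqref{eq:main} gives
\[
[e^{k+1}]_i^\alpha\le\tfrac12[e^k]_i^\alpha+C[v^k]_i^\alpha.
\]
Maximizing over $i$ shows that $\|e^{k+1}\|_\infty\le\delta_z$, and induction gives \eqref{eq:ISS}. Without disturbances, the steps are summable by Theorem~\ref{thm:main}, so $z^k$ converges to a point of $Z$.

For \eqref{eq:quad}, put $x_k=4C\|e^k\|_\infty$, $y=8C^2\bar v\le1/2$ and $t_k=2^{-2^k}$. Then $x_0\le t_0$ and $Cq^{S_k}\le t_k^2$. If $x_k\le t_k+y$, then
\[
x_{k+1}\le t_k^2x_k+\tfrac14x_k^2+\tfrac12y\le t_k^2+y=t_{k+1}+y.
\]
This proves \eqref{eq:quad}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:iso}}
(a) Choose $\delta_3\le\delta_1$ with $2\sqrt{V(1)}\,\delta_3\le1$ and $8KMV(1)\ee^\eta\delta_3\le1$, and put $\delta_4=\delta_3/(4K)$. At a zero $z^{k+1}$ of $\Psi$, \eqref{eq:model} gives
\[
|\Phi_i(z^{k+1})|\le|v_i^k|+2M\big(\|e^k\|^2_{B(i,1)}+\|e^{k+1}\|^2_{B(i,1)}\big).
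\]
By Theorem~\ref{thm:EB}, $[e^{k+1}]_i^\eta\le K[\Phi(z^{k+1})]_i^\eta$. The term involving $e^{k+1}$ contributes at most $\frac14[e^{k+1}]_i^\eta$ to the right side. Absorbing it gives \eqref{eq:iso}.

On the boundary $\|w-z^*\|_\infty=\delta_3$, we have $\|\Phi(w)\|_\infty\ge\delta_3/K$, while
\[
\|\Psi(w)-\Phi(w)\|_\infty\le\delta_4+4MV(1)\delta_3^2<\delta_3/K.
\]
So $\Psi$ and $\Phi$ have the same degree on this box. The only zero of $\Phi$ in it is $z^*$. Hence $\Psi$ has a zero when the index is nonzero.

Finally, let $H=\nabla f(z^*)$. Strict semicopositivity means that $\max_iu_i^T(Hu)_i>0$ for every $u\ne0$ whose blocks are tangent to $\mathcal{A}_i$ at $z_i^*$ and orthogonal to $f_i(z^*)$. For $t\in[0,1]$, consider
\[
f^t(z)=(1-t)f(z)+t\big(f(z^*)+z-z^*\big).
\]
Suppose that solutions $z\ne z^*$ of \eqref{eq:GE} for the maps $f^t$ accumulate at $z^*$. Pass to a subsequence along which $t$ converges and $(z-z^*)/\|z-z^*\|\to u$. For each $i$,
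\[
(z_i-z_i^*)^Tf_i^t(z)\le0\le(z_i-z_i^*)^Tf_i(z^*).
\]
In the limit, $u_i^Tf_i(z^*)=0$ and $(1-t)u_i^T(Hu)_i+t|u_i|^2\le0$ for all $i$, a contradiction. The index is therefore constant in $t$. At $t=1$ the residual map is $z-z^*$, whose index is one.

(b) Every $H\in\operatorname{Jac}\Phi(z^k)$ equals $\nabla\tilde\Phi(z^k)$ for a smooth branch $\tilde\Phi$, obtained by choosing one argument in each minimum, with $\tilde\Phi(z^k)=\Phi(z^k)$. If $\ell\sqrt{V(1)}\|e^k\|_\infty<\mu/2$, each chosen argument vanishes at $z^*$, so $\tilde\Phi(z^*)=0$. Perturbing the multipliers of the degenerate constraints shows that $A=\nabla\tilde\Phi(z^*)$ belongs to $\operatorname{Jac}\Phi(z^*)$.

The proof of Theorem~\ref{thm:EB} applies to the linear map $A$ with $Z=\{0\}$. By homogeneity, $[u]_i^\eta\le K[Au]_i^\eta$ for all $u$. Since
\[
|((H-A)u)_i|\le M\|e^k\|_{B(i,1)}\|u\|_{B(i,1)},
\]
a small uniform $\delta_5$ gives $[u]_i^\eta\le2K[Hu]_i^\eta$. In particular, $H$ is invertible. Now $He^{k+1}=v^k-(\tilde\Phi(z^k)-He^k)$, and block $i$ of the last term has norm at most $M\|e^k\|^2_{B(i,1)}$. This gives \eqref{eq:iso}. \hfill$\square$

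\subsection{Proof of Theorem \ref{thm:sharp}}
(a) Let $z^k=z$ be close to $Z$, and let $\bar z^k$ be a Euclidean nearest point. Take $v^r=\Phi(z)$, $v^f=0$, $v^H=0$ and $S_k=\infty$. Then $\Psi(z)=0$, so no block moves and $z^{k+1}=z$. Squaring \eqref{eq:main} and summing over $i$ gives
\[
\dist(z,Z)\le C\sqrt{W(2\alpha)}\big(\dist(z,Z)^2+\|\Phi(z)\|\big).
\]
For small $\dist(z,Z)$, the quadratic term can be absorbed.

(b) Let $V^*(r)$ be the supremum of the sizes of balls of radius $r$ in the family. Either $V^*(1)=\infty$, or $V^*$ is finite and submultiplicative and Fekete's lemma applies. In both cases there is $b>1$ with $V^*(r)\ge b^r$ for all $r$. Put $\vartheta=b^{-1/4}$. For each $r$, some graph has a sphere $\Sigma$ of radius $r'\le r$, about a node $o$, with $n\ge b^r/(r+1)$ nodes.

Take a breadth-first tree rooted at $o$, and let $n_j$ count the nodes of $\Sigma$ in the subtree of $j$. Define $P_{ij}=\sqrt{n_j/n_i}$ if $j$ is a child of $i$ with $n_j>0$, and $P_{ij}=0$ otherwise. The rows of $P$ have disjoint supports and norm at most one, so $\|P\|\le1$. Consider the two games
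\[
J_i^\pm=\tfrac12a_i^2-a_i\big(\vartheta(Pa)_i\pm\epsilon\one_\Sigma(i)\big),
\]
where $\one_\Sigma$ is the indicator of $\Sigma$. They have the stated monotonicity and Lipschitz constants. Their equilibria are $\pm a^*$, with $a^*=\epsilon\sum_k\vartheta^kP^k\one_\Sigma$. The product of the entries of $P$ along a path from $o$ to $\Sigma$ is $n^{-1/2}$, so
\[
a_o^*=\epsilon\vartheta^{r'}\sqrt n\ge\epsilon\,b^{r/4}/\sqrt{r+1}.
\]
Under the disturbances $v^f=\pm\epsilon\one_\Sigma$, the two games present identical data, and any method produces the same iterates in both. In one of them, $\limsup_k\|e^k\|_\infty\ge a_o^*$. Take $r$ large and then $\epsilon$ small.

(c) Use the same games on a path with end node $o$, with $\vartheta=1/2$ and $\Sigma$ the node at distance $t+1$ from $o$. Then $\|a^*\|_\infty=\epsilon$ and $a_o^*=2^{-t-1}\epsilon$. Agent $o$ cannot distinguish the two games within $t$ rounds.

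(d) Put $\gamma=2/(\kappa-1)^2$ and $c_i=c_0\ee^{-\gamma i}$ for $0\le i<N$, with $c_0>0$. Let $\mathcal{A}_i=[0,c_i]$, $J_0=a_0^2/2$, and
\[
J_i=\tfrac12a_i^2-a_i(2a_{i-1}-c_{i-1})\qquad(i\ge1).
\]
Then $\Phi(a)=a-p$, where $p_0=0$ and $p_i=\Pi_{\mathcal{A}_i}(2a_{i-1}-c_{i-1})$. The only equilibrium is $0$. If $p\ne0$, let $k$ be the first index with $p_k>0$. Then $\Phi_{k-1}(a)=a_{k-1}>c_{k-1}/2$, and
\[
\|p\|^2\le\sum_{i\ge k}c_i^2\le\frac{c_{k-1}^2}{2\gamma}\le\frac2\gamma\|\Phi(a)\|^2.
\]
Hence $\|a\|\le\kappa\|\Phi(a)\|$ for all $a$, which is A3. However, $\Phi(c)=(c_0,0,\dots,0)$. For small $c_0$, \eqref{eq:EB} at $z=c$ thus requires $\ee^{-\gamma i}\le K\ee^{-\eta i}$ for all $i<N$. Letting $N\to\infty$ forces $\eta\le\gamma$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:track}}
Take $\delta_x$ with $KL\delta_x<\min\{\delta_1,\delta_z/2\}$ and $\delta_x\le\delta_2$. Let $\bar z\in Z(x(t))$ attain $\varepsilon(t)$, and let $x_s$, $s\in[0,1]$, run along the segment from $x(t)$ to $x(t+1)$. The function $\phi(s)=\dist_\infty(\bar z,Z(x_s))$ is continuous, and $\phi(0)=0$.

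The residual of $\bar z$ for the parameter $x_s$ has maximum norm at most $L\Delta(t)$. By Theorem~\ref{thm:EB}, $\phi(s)\le\delta_1$ therefore implies $\phi(s)\le KL\Delta(t)<\delta_1$. By continuity, $\phi(1)\le KL\Delta(t)$.

Suppose that $\varepsilon(t)\le\delta_z/2$. Then $z(t)$ is within $p=\varepsilon(t)+KL\Delta(t)\le\delta_2$ of $Z(x(t+1))$ in the maximum norm, and Theorem~\ref{thm:main} gives
\[
\varepsilon(t+1)\le C\big(q^Sp+p^2+\|v(t)\|_\infty\big).
\]
The claimed inequality follows from $Cq^S\le1/4$, $p^2\le2\varepsilon(t)^2+2K^2L^2\Delta(t)^2$ and $2C\varepsilon(t)\le1/8$. For a small uniform $\delta_x$ it also gives $\varepsilon(t+1)\le\delta_z/2$, which closes the induction. \hfill$\square$

\end{document}
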